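# Root-n Estimation of the Survival Function under Unmodelled Censoring, with a Hazard in Single Functional Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a lifetime and a censoring time are independent given a covariate with bounded second moment in an infinite-dimensional Hilbert space. The conditional hazard is bounded and depends on the covariate through an unknown index and an unknown link, which is Hölder of order $b\in(0,1]$ in the index. The censoring law is arbitrary, except that the conditional probability of remaining uncensored up to a fixed horizon is bounded below. We prove that the minimax rate for the marginal survival function up to that horizon is exactly $n^{-b/2}$. The rate is attained by a sequentially balanced Kaplan–Meier estimator, which estimates neither the index, nor the link, nor the censoring law. For $b=1$ it has the same Gaussian limit as the augmented inverse probability estimator computed with the true hazard and the true censoring law. For a general convex class of bounded hazards with fat-shattering exponent $p\in(0,\infty)$, we show that the minimax exponent is $\min(1/2,1/p)$.

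*Keywords:* Dependent Censoring; Conditional Hazard Function; Functional Variable; Single Functional Index; Balancing Weights; Minimax Rate

*Mathematics Subject Classification:* Primary: 62N02, Secondary: 62G05, 62G20, 62R10

## 1. Introduction

When a lifetime $X$ and a censoring time $C$ both depend on a covariate $Z$, the Kaplan–Meier estimator of $S(t)=\mathbb P(X>t)$ is in general inconsistent. Conditional independence given $Z$ identifies $S$, but Robins and Ritov [14] showed that identification does not yield uniformly consistent estimators. The usual remedy is to model the censoring mechanism, which is hard to justify when $Z$ is a curve.

Bouchentouf, Hamel, Rabhi and Soltani [2] place the structure on the lifetime. In their model $X$ and $C$ are independent given the whole curve, and the hazard of $X$ depends only on $\langle\theta,Z\rangle$. They bound the error of a kernel hazard estimator along prescribed directions, under small ball, entropy and smoothness conditions. This raises a basic question. When $\theta$ and the link are unknown, is the single index structure enough, by itself, to undo the effect of covariate-dependent censoring?

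We answer this question for the marginal survival function on a fixed interval $[0,\tau]$. Throughout, the hazard is bounded and $\mathbb P(C\ge\tau\mid Z)$ is bounded below.

- If $\mathbb E\|Z\|^2\le1$ and the link is Hölder of order $b\le 1$, the minimax rate is exactly $n^{-b/2}$ (Theorems 3.4 and 4.4). Lipschitz continuity is therefore the threshold for root-$n$ estimation. There is no small ball condition, no restriction on the direction, and no smoothness in time or of the censoring law.
- For a Lipschitz link, the estimator is asymptotically linear with the efficient influence function of the unrestricted model, whatever the censoring law (Theorem 4.1).
- For a convex class of hazards and an arbitrary covariate law, uniformly consistent estimation is possible exactly when the fat-shattering dimension of the class is finite at every scale. If that dimension grows polynomially, its exponent determines the minimax exponent (Theorem 4.6).

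The covariate is observed at baseline. The estimator uses bounds on the hazard and on the censoring probability, and we make no claim about its computational cost.

Section 2 reviews earlier work and defines the model and the estimator. Section 3 gives the rates. Section 4 treats the limit law and optimality. The technical lemmas are proved in Section 5.

## 2. Setting the Problem

### 2.1 *Bibliographic context*

Inverse probability weighting and its augmented version [15] use an estimate of the censoring law. Zeng [20] reduces the covariates to two scores obtained from working regression models, and Lopez *et al.* [10] assume that censoring depends on a finite-dimensional index. Debiased machine learning methods [12, 19] allow general nuisance estimators, but require an integrated product of the hazard error and the censoring error to be $o(n^{-1/2})$. No such condition can be guaranteed over all measurable censoring laws.

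Our estimator belongs to the family of balancing methods [3, 7]. The closest result is that of Hirshberg and Wager [5]. They estimate linear functionals of a regression function under a Donsker condition, with no smoothness of the inverse propensity score. Balancing has also been used for survival in discrete time [13] and sequentially over finitely many periods [18]. Boedihardjo [1] proved the dimension-free $n^{-1/2}$ bound for Lipschitz ridge functions, and Lemma 3.5 is a localized form of his comparison argument. For an outcome missing at a single time, a root-$n$ bound can be obtained by combining the ideas of [1] and [5].

Censoring in continuous time creates two further difficulties. The target is nonlinear in the hazard, and the quantity to be balanced at time $s$ depends on all the weights chosen before $s$. The construction below and Lemmas 3.3 and 4.2 deal with this feedback.

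Our lower bounds correlate the outcome with the probability of observing it, as in [14, 16]. One of them uses moment matching, which was applied to discrete covariates in [21].

### 2.2 *Conditional hazard with a functional explanatory variable*

We observe $n$ independent copies $(T_i,\Delta_i,Z_i)$ of $(X\wedge C,\ \mathbf 1_{X\le C},\ Z)$, where $X>0$ and $C\ge0$. Let $P$ be the law of $Z$ and $P_n$ the empirical law. Put
$$S(s|z)=\mathbb P(X>s\mid Z=z),\qquad G(s|z)=\mathbb P(C\ge s\mid Z=z).$$
Fix $\tau,\Lambda>0$ and $\gamma\in(0,1)$. The general hypotheses, for $Z$ in any measurable space with measurable points, are:

(H1) $X$ and $C$ are independent given $Z$.

(H2) On $[0,\tau]$, $X$ has a jointly measurable conditional hazard with $0\le\lambda(s|z)\le\Lambda$.

(H3) $G(\tau|z)\ge\gamma$ for all $z$.

They imply that, for $s\le\tau$,
$$\mathbb P(T\ge s\mid Z=z)=S(s|z)G(s|z)\ge\eta:=\gamma e^{-\Lambda\tau}.$$

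Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space, let $L>0$ and let $0<b\le1$. The single functional index hypothesis is:

(H4) $Z\in\mathcal H$, $\mathbb E\|Z\|^2\le1$, and $\lambda(s|z)=h(s,\langle\theta,z\rangle)$, where $\|\theta\|\le1$, $0\le h\le\Lambda$ and
$$|h(s,u)-h(s,v)|\le L|u-v|^b .$$

We write $\mathcal P_b$ for the set of all laws satisfying (H1)–(H4). The index need not be identifiable.

### 2.3 *Construction of the estimator*

Set $Y_i(s)=\mathbf 1_{T_i\ge s}$, $N_i(s)=\mathbf 1_{T_i\le s,\,\Delta_i=1}$ and $\lambda_i(s)=\lambda(s|Z_i)$. Consider the filtration generated by $\mathbf Z=(Z_1,\dots,Z_n)$ and by the failures and censorings observed so far. Under (H1)–(H2), the processes
$$M_i(s)=N_i(s)-\int_0^sY_i\lambda_i\,du$$
are martingales with no common jumps, and $\langle M_i\rangle=\int Y_i\lambda_i\,du$.

Let $\mathcal F$ be a class of measurable functions of $z$, bounded by $1$ and containing the constant $1$. All function classes are assumed pointwise separable, so that suprema can be taken over countable subclasses. We identify a function $f$ with the vector $(f(Z_i))_{i\le n}$, and for $x,y\in\mathbb R^n$ we write
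$$(x,y)_n=\frac1n\sum_i x_iy_i,\qquad |x|_n^2=(x,x)_n,\qquad \|x\|_{\mathcal F}=\sup_{f\in\mathcal F}|(x,f)_n|.$$
The Rademacher complexity is $R_n(\mathcal F)=\mathbb E\|\varepsilon\|_{\mathcal F}$, where $\varepsilon$ is a vector of independent uniform signs, independent of $\mathbf Z$.

Put $B(s)=2\eta^{-1}e^{6\Lambda s/\eta}$. Starting from $A(0-)=0$, define
$$w(s)=\operatorname*{argmin}_{|x_i|\le B(s)Y_i(s)}\Big\{|x|_n^2+\sqrt n\,\|x+A(s-)-1\|_{\mathcal F}\Big\},\qquad A_i(s)=\int_0^sw_i\,dN_i .\tag{1}$$
The estimator is
$$\widehat S(t)=1-\frac1n\sum_{i=1}^nA_i(t).\tag{2}$$

The minimizer in (1) is unique by strict convexity. The vector $A$ changes only at observed failures, so (1) is a finite recursion. Moreover $w(s)$ is a measurable function of $(s,Y(s),A(s-),\mathbf Z)$, and is therefore predictable.

The vector $1-A(s-)$ is the mass not yet spent on failures. The subjects still at risk are weighted to reproduce it, as seen through $\mathcal F$. This is a version of Efron's redistribution to the right [4]. For $\mathcal F=\{1\}$, (1) returns the Kaplan–Meier weights as long as these do not exceed $\min(B(s),\sqrt n/2)$. In general the weights may be negative. Taking the running minimum of $\widehat S$ and clipping it to $[0,1]$ does not increase the uniform error.

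To connect $\mathcal F$ with the hazard, put
$$m_{s,t}(z)=S(t|z)/S(s|z),\qquad q_{s,t}(z)=\lambda(s|z)\,m_{s,t}(z).$$

(H5) There are $K,\delta\ge0$ such that, for all $0\le s\le t\le\tau$, all values of $\mathbf Z$ and all $x\in\mathbb R^n$,
$$|(x,q_{s,t})_n|\le K\|x\|_{\mathcal F}+\delta\max_i|x_i|.$$

This holds, for example, if every $q_{s,t}$ is within uniform distance $\delta$ of $K\mathcal F$.

Unless stated otherwise, $c$ denotes a positive constant that depends only on $(\Lambda,\tau,\gamma)$, and also on $(L,b)$ under (H4).

## 3. Uniform Almost Complete Convergence

### 3.1 *Case of a general balancing class*

**Theorem 3.1.** Under (H1)–(H3) and (H5), for every $n\ge1$ and $r\ge2$,
$$\Big\|\sup_{t\le\tau}|\widehat S(t)-S(t)|\Big\|_{L^r}\le c\Big\{KR_n(\mathcal F)+(1+K)\sqrt{r/n}+\delta\Big\}.$$

*Proof.* Let $D(s)=w(s)+A(s-)-1$ be the imbalance. Since $w_i=w_iY_i$,
$$d(1-A_i)=-\lambda_i(1-A_i)\,ds-\big(w_i\,dM_i+\lambda_iD_i\,ds\big),\qquad 1-A_i(0)=1 .$$
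Solving this linear equation and averaging over $i$ gives the decomposition
$$\widehat S(t)-S(t)=(P_n-P)S(t|\cdot)-W_w(t)-\int_0^t(D(s),q_{s,t})_n\,ds,\tag{3}$$
where, for a predictable vector $H$,
$$W_H(t)=\frac1n\sum_{i=1}^n\int_0^tm_{s,t}(Z_i)H_i(s)\,dM_i(s).$$

The first term of (3) is bounded, for all $t$, by
$$\int_0^\tau\big|(P_n-P)\{\lambda(u|\cdot)S(u|\cdot)\}\big|\,du .$$
By the inequalities of Hoeffding and Minkowski, this has $L^r$ norm at most $c\sqrt{r/n}$.

Since $|D_i|\le2B(\tau)+1$, (H5) bounds the last term of (3) by $K\int_0^\tau\|D(s)\|_{\mathcal F}\,ds+c\delta$. The result now follows from the next two lemmas. ∎

**Lemma 3.2.** Assume (H1)–(H2). If $H$ is predictable and $|H_i|\le\kappa$, then for $r\ge2$
$$\Big\|\sup_{t\le\tau}|W_H(t)|\Big\|_{L^r}\le c\kappa\sqrt{r/n},\qquad \mathbb E\sup_{t\le\tau}W_H(t)^2\le\frac cn\int_0^\tau\mathbb E|H(s)|_n^2\,ds .$$

**Lemma 3.3.** Under (H1)–(H3), for all $s\le\tau$ and $r\ge2$,
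$$\big\|\,\|D(s)\|_{\mathcal F}\big\|_{L^r}\le c\big(R_n(\mathcal F)+\sqrt{r/n}\big).$$

### 3.2 *Case of a single functional index*

We balance the class of all bounded Lipschitz ridge functions,
$$\mathcal R=\big\{z\mapsto g(\langle\theta,z\rangle):\ \|\theta\|\le1,\ |g|\le1,\ \operatorname{Lip}(g)\le1\big\}.$$
The resulting estimator depends on neither $b$ nor $L$.

**Theorem 3.4.** Take $\mathcal F=\mathcal R$. For every law in $\mathcal P_b$, every $n\ge1$ and every $x\ge2$,
$$\mathbb E\sup_{t\le\tau}|\widehat S-S|\le c\,n^{-b/2},\qquad \mathbb P\Big(\sup_{t\le\tau}|\widehat S-S|>c\sqrt x\,n^{-b/2}\Big)\le e^{-x}.$$
In particular, in the sense of almost complete convergence,
$$\sup_{t\le\tau}|\widehat S(t)-S(t)|=\mathcal O_{a.co.}\big(n^{-b/2}\sqrt{\log n}\big).$$

*Proof.* We have $q_{s,t}(z)=g(\langle\theta,z\rangle)$, where $0\le g\le\Lambda$ and $g$ is $b$-Hölder with constant $L'=L(1+\Lambda\tau)$. Put
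$$g_n(u)=\inf_v\big\{g(v)+L'n^{(1-b)/2}|u-v|\big\}.$$
Then
$$0\le g_n\le\Lambda,\qquad \operatorname{Lip}(g_n)\le L'n^{(1-b)/2},\qquad 0\le g-g_n\le L'n^{-b/2}.\tag{4}$$
Hence (H5) holds with $K=cn^{(1-b)/2}$ and $\delta=cn^{-b/2}$. When $b=1$ we have $g_n=g$, and we may take $\delta=0$.

By Theorem 3.1 and Lemma 3.5 below, the $L^r$ norm of the uniform error is at most $c\sqrt r\,n^{-b/2}$. Markov's inequality with $r=x$ gives the tail bound, and $x=2\log n$ gives the last assertion. ∎

**Lemma 3.5.** If $\mathbb E\|Z\|^2\le1$, then $R_n(\mathcal R)\le c_0n^{-1/2}$ for an absolute constant $c_0$. Moreover, $\mathcal R$ is $P$-Donsker and its linear span is dense in $L^1(P)$.

For $b=1$, Theorem 3.4 provides a confidence band of width $\mathcal O(n^{-1/2})$ that is valid simultaneously for all censoring laws satisfying (H3).

## 4. Limit Law and Optimality

### 4.1 *Asymptotic normality*

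Define
$$\xi_i(t)=S(t|Z_i)-S(t)-S(t|Z_i)\int_0^t\frac{dM_i(s)}{S(s|Z_i)\,G(s|Z_i)} .$$
This is the influence function of the augmented inverse probability estimator computed with the true $\lambda$ and $G$. It is the efficient influence function when the hazard is unrestricted [15, 20]. We do not claim efficiency within the smaller single index model.

**Theorem 4.1.** Fix a law satisfying (H1)–(H3). Suppose that $\mathcal F$ is $P$-Donsker, that its span is dense in $L^1(P)$, and that (H5) holds for all $n$ with a fixed $K$ and $\delta=0$. Then
$$\mathbb E\sup_{t\le\tau}\Big|\sqrt n\big(\widehat S(t)-S(t)\big)-\frac1{\sqrt n}\sum_{i=1}^n\xi_i(t)\Big|\longrightarrow0 .$$
Consequently $\sqrt n(\widehat S-S)$ converges weakly in $\ell^\infty[0,\tau]$ to a centered Gaussian process with covariance
$$\operatorname{Cov}\big(S(t|Z),S(t'|Z)\big)+\mathbb E\Big[S(t|Z)S(t'|Z)\int_0^{t\wedge t'}\frac{\lambda(s|Z)\,ds}{S(s|Z)G(s|Z)}\Big].$$
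In particular, this holds with $\mathcal F=\mathcal R$ for every law in $\mathcal P_1$.

*Proof.* Let $w_i^*(s)=Y_i(s)/G(s|Z_i)$ be the unknown inverse probability weights, and let $e=w-w^*$. By (3),
$$\widehat S(t)-S(t)-\frac1n\sum_i\xi_i(t)=-W_e(t)-\int_0^t(D(s),q_{s,t})_n\,ds .$$
The first assertion follows from (H5), the second bound of Lemma 3.2, and Lemma 4.2 below.

The paths of $\xi_i$ are càdlàg, bounded and of uniformly bounded variation. So $\xi_i$ is a difference of two bounded monotone processes, and it satisfies the central limit theorem in $\ell^\infty[0,\tau]$ [17, Example 2.11.16]. The covariance follows from the martingale isometry. For $\mathcal P_1$, the hypotheses are supplied by Lemma 3.5 and the proof of Theorem 3.4. ∎

**Lemma 4.2.** Under the hypotheses of Theorem 4.1,
$$\int_0^\tau\mathbb E\Big\{|e(s)|_n^2+\sqrt n\,\|D(s)\|_{\mathcal F}\Big\}\,ds\longrightarrow0 .$$

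**Remark 4.3.** No variance estimate is needed for inference at a fixed $t$ with $S(t)<1$. Split the sample into a fixed number $k\ge2$ of equal groups and compute (2) in each. The $k$ estimates are independent, and by Theorem 4.1 they are asymptotically normal with a common positive variance. Their Student interval with $k-1$ degrees of freedom therefore has asymptotically exact coverage, as in [6].

### 4.2 *Minimax rate in the single functional index model*

For a model $\mathcal P$, let
$$\mathfrak M_n(\mathcal P)=\inf_{\widetilde S}\ \sup_{\mathcal P}\ \mathbb E\sup_{t\le\tau}|\widetilde S(t)-S(t)|,$$
where the infimum is over all estimators.

**Theorem 4.4.** For every $b\in(0,1]$ there are $c_1,c_2>0$, depending only on $(\Lambda,\tau,\gamma,L,b)$, such that for all $n$
$$c_1n^{-b/2}\le\mathfrak M_n(\mathcal P_b)\le c_2n^{-b/2}.$$

*Proof.* The upper bound is Theorem 3.4. For the lower bound, use the laws of Lemma 4.5 below. The total variation distance between $\mathbb P_0^{\otimes n}$ and the mixture is at most $\frac12(\sqrt2-1)^{1/2}<\frac12$. The values of $S(\tau)$ differ by at least $cn^{-b/2}$. Le Cam's two-point argument concludes the proof. ∎

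**Lemma 4.5.** For each $n$, the model $\mathcal P_b$ contains a law $\mathbb P_0$ and a finite family $(\mathbb P_\theta)$, all with the same Gaussian covariate, that have the following properties.

1. All the $\mathbb P_\theta$ give the same value of $S(\tau)$, and it differs from the value under $\mathbb P_0$ by at least $cn^{-b/2}$.
2. For the observed data, the $\chi^2$ divergence of the uniform mixture of the $\mathbb P_\theta^{\otimes n}$ from $\mathbb P_0^{\otimes n}$ is at most $\sqrt2-1$.

### 4.3 *General hazard models*

Let $\mathcal L$ be a class of measurable functions of $z$ with values in $[0,\Lambda]$. Let $\mathcal P(\mathcal L)$ be the set of laws satisfying (H1)–(H3) with $\lambda(s|\cdot)\in\mathcal L$ for every $s\le\tau$. The law of $Z$ is unrestricted.

Points $z_1,\dots,z_m$ are *$a$-shattered* if there are levels $r_1,\dots,r_m$ such that, for each $\sigma\in\{\pm1\}^m$, some $\ell\in\mathcal L$ satisfies $\sigma_j(\ell(z_j)-r_j)\ge a$ for all $j$. The fat-shattering dimension $\operatorname{fat}(a)$ is the supremum of such $m$.

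**Theorem 4.6.** Let $\mathcal L$ be convex and pointwise separable.

(i) $\mathfrak M_n(\mathcal P(\mathcal L))\to0$ if and only if $\operatorname{fat}(a)<\infty$ for every $a>0$.

(ii) If $\log\operatorname{fat}(a)/\log(1/a)\to p\in(0,\infty)$ as $a\to0$, then
$$\mathfrak M_n(\mathcal P(\mathcal L))=n^{-\min(1/2,\,1/p)+o(1)}.$$

*Proof.* Use the estimator (2) with
$$\mathcal F_{\mathcal L}=\{1\}\cup\big\{\Lambda^{-1}\ell\,e^{-t\ell'}:\ \ell,\ell'\in\mathcal L,\ 0\le t\le\tau\big\}.$$
On any finite set of points, a time average of $\lambda(u|\cdot)$ lies in the closure of $\mathcal L$, by convexity. So (H5) holds with $K=\Lambda$ and $\delta=0$.

The contraction inequality, recalled in Section 5, and the identity $4xy=(x+y)^2-(x-y)^2$ give $R_n(\mathcal F_{\mathcal L})\le c(R_n(\mathcal L)+n^{-1/2})$. Theorem 3.1 then yields
$$\mathbb E\sup_{t\le\tau}|\widehat S-S|\le c\big(R_n(\mathcal L)+n^{-1/2}\big).\tag{5}$$

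By the theorem of Mendelson and Vershynin [11], for every probability measure $\mu$ and $0<u<\Lambda$, the covering numbers satisfy
$$\log N(u,\mathcal L,L^2(\mu))\le c\operatorname{fat}(c'u)\log(2\Lambda/u),$$
where $c'>0$ is absolute. Dudley's bound gives, for $0<u_0<\Lambda$ and uniformly in $P$,
$$R_n(\mathcal L)\le cu_0+\frac c{\sqrt n}\Big(1+\int_{u_0}^\Lambda\sqrt{\operatorname{fat}(c'u)\log(2\Lambda/u)}\,du\Big).$$
This proves sufficiency in (i). Taking $u_0=\Lambda n^{-1/p}$ proves the upper bound in (ii).

Necessity in (i) follows from Lemma 4.7 below with $k=1$. The lower bound in (ii) follows from the same lemma, since $k$ can be taken arbitrarily large. ∎

**Lemma 4.7.** Let $\mathcal L$ be convex. For each integer $k\ge1$ there are $c_k>0$ and $n_k$, depending only on $(k,\Lambda,\tau,\gamma)$, such that
$$n\ge n_k\ \text{ and }\ \operatorname{fat}(a)\ge4n^{1+1/k}\quad\Longrightarrow\quad\mathfrak M_n(\mathcal P(\mathcal L))\ge c_ka .$$
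If $\operatorname{fat}(a)\ge1$ for some $a>0$, then $\liminf_n\sqrt n\,\mathfrak M_n(\mathcal P(\mathcal L))>0$.

**Corollary 4.8.** In (H4), allow the index $\theta(s)$ to vary measurably with time, with $\|\theta(s)\|\le1$. The minimax rate is still $n^{-b/2}$. It is attained by (2) with a class that depends on $(b,L)$. For $b=1$, this estimator satisfies the conclusion of Theorem 4.1.

*Proof.* Let $\mathcal L$ be the convex hull of the functions $g(\langle\theta,\cdot\rangle)$, where $\|\theta\|\le1$, $0\le g\le\Lambda$, and $g$ is $b$-Hölder with constant $L$. Taking the convex hull does not change $R_n$. So (4) and Lemma 3.5 give $R_n(\mathcal L)\le cn^{-b/2}$, and (5) gives the upper bound. The lower bound holds because the model contains $\mathcal P_b$.

For $b=1$, Lemma 3.5 and the permanence properties recalled in Section 5 show that $\mathcal F_{\mathcal L}$ is Donsker. Its span contains $\mathcal R$, so Theorem 4.1 applies. ∎

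**Remark 4.9.** The $b$-Hölder functions of a known scalar index in $[-1,1]$ have $p=1/b$, so the minimax exponent is $\min(b,1/2)$. Not knowing the functional index therefore doubles the smoothness threshold, from $1/2$ to $1$.

## 5. Proofs of Technical Lemmas

We use the following standard facts.

- *Contraction* [9, Theorem 4.12]. If $\varphi$ is $\beta$-Lipschitz with $\varphi(0)=0$, then for $r\ge1$ and $x$ ranging over a bounded subset of $\mathbb R^n$,
$$\Big\|\sup_x\Big|\sum_i\varepsilon_i\varphi(x_i)\Big|\Big\|_{L^r}\le2\beta\Big\|\sup_x\Big|\sum_i\varepsilon_ix_i\Big|\Big\|_{L^r}.$$
- *Bounded differences.* For $r\ge2$,
$$\big\|\,\|\varepsilon\|_{\mathcal F}\big\|_{L^r}\le R_n(\mathcal F)+c\sqrt{r/n}.\tag{6}$$
- *Donsker classes* [17, Sections 2.3 and 2.10]. Absolutely convex hulls of uniformly bounded Donsker classes are Donsker, and so are Lipschitz functions of finitely many such classes. If $\mathcal C$ is a uniformly bounded Donsker class containing $0$, then $\sqrt nR_n(\mathcal C)$ is bounded and
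$$\lim_{u\to0}\limsup_n\ \mathbb E\sup_{f\in\mathcal C,\ Pf^2\le u^2}\sqrt n\,|(\varepsilon,f)_n|=0.\tag{7}$$

The next lemma replaces the dependent vectors produced by (1) with independent signs. Such comparisons are known for multiplicative systems; see [8].

**Lemma 5.1.** Suppose that $|V_i|\le\kappa$ and that $\mathbb E[\prod_{i\in I}V_i\mid\mathbf Z]=0$ for every nonempty $I\subset\{1,\dots,n\}$. Then
$$\mathbb E\Phi(\mathbf Z,V)\le\mathbb E\Phi(\mathbf Z,\kappa\varepsilon)$$
for every measurable $\Phi\ge0$ that is convex in its second argument. The product condition holds in two cases:

(a) given $\mathbf Z$, the $V_i$ are independent and centered;

(b) $V_i=\int_0^sH_i\,dM_i$ with $H$ bounded and predictable. In this case $|V_i|\le(1+\Lambda\tau)\sup|H_i|$.

*Proof.* Given $(\mathbf Z,V)$, draw independent signs $\varepsilon_i$ with means $V_i/\kappa$. Every nonempty product of the $\varepsilon_i$ has mean zero given $\mathbf Z$. Hence $\varepsilon$ is uniform on $\{\pm1\}^n$ and independent of $\mathbf Z$. Jensen's inequality gives the comparison.

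Case (a) is immediate. In case (b), the $V_i$ are bounded martingales of finite variation with no common jumps. Therefore
$$d\prod_{i\in I}V_i=\sum_{i\in I}\Big(\prod_{j\in I\setminus\{i\}}V_j(\cdot-)\Big)dV_i .$$
So the product is a martingale starting at $0$, and $\mathbf Z$ is known at time $0$. ∎

**Proof of Lemma 3.2.** We have $m_{s,t}=1-\int_s^t\lambda(u|\cdot)m_{s,u}\,du$. By Fubini's theorem, applied pathwise,
$$W_H(t)=\frac1n\sum_i\int_0^tH_i\,dM_i-\int_0^t\Big[\frac1n\sum_i\int_0^u\lambda_i(u)m_{s,u}(Z_i)H_i(s)\,dM_i(s)\Big]du .$$
Apply Doob's inequality to the first term and Minkowski's inequality to the second. It remains to bound expressions of the form $n^{-1}\sum_i\int_0^uH_i'\,dM_i$, where $u$ is fixed, $H'$ is predictable and $|H_i'|\le c|H_i|$.

By Lemma 5.1 and Khintchine's inequality, their $L^r$ norm is at most $c\kappa\sqrt{r/n}$. By the isometry, their second moment is at most $cn^{-1}\int_0^\tau\mathbb E|H(s)|_n^2\,ds$. ∎

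**Proof of Lemma 3.3.** Fix $s$ and put $\beta=B(s)/2$. Recall that $w_i^*=Y_i/G(\cdot|Z_i)\le1/\eta$ and $e=w-w^*$. Thus $|e_i(u)|\le3B(u)/2$ for all $u$.

- *Decomposition of the imbalance.* Define
$$U_i=\int_0^se_i\lambda_i\,du,\qquad V_i=w_i^*(s)+\int_{[0,s)}w_i^*\,dN_i-1,$$
$$V_i'=\int_{[0,s)}e_i\,dM_i,\qquad V_i''=S(s|Z_i)G(s|Z_i)-Y_i(s).$$
Then $D(s)=e(s)+U+V+V'$.

  Given $\mathbf Z$, the variables $w_i^*(s)$ and $\int_{[0,s)}w_i^*\,dN_i$ have means $S(s|Z_i)$ and $1-S(s|Z_i)$. So $V$ and $V''$ fall under case (a) of Lemma 5.1. There is almost surely no failure at the fixed time $s$, so $V'$ falls under case (b). All three vectors are bounded by some $\kappa=c$. The choice of $B$ gives
$$|U_i|\le\frac{3\Lambda}2\int_0^sB(u)\,du\le\frac{\eta\beta}2.\tag{8}$$

- *Comparison with a competitor.* Put
$$Q(v)=|v|_n^2+\sqrt n\,\|v+U+V+V'\|_{\mathcal F},$$
and let $v^*$ minimize $Q$ over the box $|v_i|\le\beta Y_i(s)$. The vector $w^*(s)+v^*$ is admissible in (1). The objective of (1) at $w^*(s)+v$ equals $|w^*(s)|_n^2+2(w^*(s),v)_n+Q(v)$. The optimality of $w(s)$ therefore gives
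$$|e(s)|_n^2+\sqrt n\,\|D(s)\|_{\mathcal F}=Q(e(s))\le Q(v^*)+2\big(w^*(s),v^*-e(s)\big)_n.\tag{9}$$

- *Duality.* Let $\mathcal C$ be the absolutely convex hull of $\mathcal F$, and put
$$\psi(x)=\max_{|v|\le\beta}(vx-v^2).$$
The function $\psi$ is even, nonnegative and $\beta$-Lipschitz. It satisfies $\psi(0)=0$ and $\psi(x)\ge\beta|x|-\beta^2$. The minimax theorem in $\mathbb R^n$ gives
$$Q(v^*)=\sup_{f\in\mathcal C}\Big\{(U+V+V',\sqrt nf)_n-\big(Y(s),\psi(\sqrt nf)\big)_n\Big\}.$$

  By (8), the value $v=2U_i/\eta$ is allowed in the definition of $\psi$. Hence
$$U_ix\le\frac\eta2\psi(x)+\frac2\eta U_i^2\qquad\text{for all }x.$$
Also $-Y_i(s)\psi(x)\le(V_i''-\eta)\psi(x)$. For $\varphi\in\{\mathrm{id},\psi\}$, define
$$\Gamma(y,\varphi)=\sup_{f\in\mathcal C}\Big\{\big(y,\varphi(\sqrt nf)\big)_n-\frac\eta6\big(1,\psi(\sqrt nf)\big)_n\Big\}.$$
We obtain
$$Q(v^*)\le\frac2\eta|U|_n^2+\Gamma(V,\mathrm{id})+\Gamma(V',\mathrm{id})+\Gamma(V'',\psi).\tag{10}$$

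- *Conclusion.* The function $\Gamma(\cdot,\varphi)$ is convex, and it is nonnegative because $0\in\mathcal C$. By Lemma 5.1, each $\Gamma$ term of (10) has $L^r$ norm at most $\|\Gamma(\kappa\varepsilon,\varphi)\|_{L^r}$. Drop the negative term in $\Gamma$, and apply contraction, the identity $\|\varepsilon\|_{\mathcal C}=\|\varepsilon\|_{\mathcal F}$, and (6). This bounds the norm by $c(\sqrt nR_n(\mathcal F)+\sqrt r)$.

  The term $|U|_n^2$ and the last term of (9) are bounded by $c$. Hence
$$\|Q(v^*)\|_{L^r}+\|Q(e(s))\|_{L^r}\le c\big(\sqrt nR_n(\mathcal F)+\sqrt r\big).\tag{11}$$
Dividing by $\sqrt n$ proves the lemma. ∎

**Proof of Lemma 4.2.** We keep the notation of the previous proof. Put $a_n(s)=\mathbb EQ(e(s))$. By (11) and the Donsker property, $a_n(s)$ is bounded uniformly in $n$ and $s$. Fix $s$.

- *The $\Gamma$ terms of (10) vanish.* By Lemma 5.1 it is enough to show that $\mathbb E\Gamma(\kappa\varepsilon,\varphi)\to0$. For $0<u\le1$, put
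$$O_u=\sup\big\{|(\varepsilon,\varphi(\sqrt nf))_n|:\ f\in\mathcal C,\ Pf^2\le u^2\big\}.$$
By contraction and (7), $\lim_{u\to0}\limsup_n\mathbb EO_u=0$. The supremum $O_1$ runs over all of $\mathcal C$, and it is bounded in $L^2$ by contraction and (6).

  Let $E_n$ be the event that $\sup_{f\in\mathcal C}\big|(P_n-P)|f|\big|\le u^2/2$. By symmetrization and contraction, $\mathbb P(E_n)\to1$. On $E_n$, any $f\in\mathcal C$ with $Pf^2>u^2$ has $P_n|f|\ge u^2/2$, because $|f|\le1$. For such $f$,
$$\frac\eta6\big(1,\psi(\sqrt nf)\big)_n\ge t_n:=\frac\eta6\Big(\frac{\beta\sqrt n\,u^2}2-\beta^2\Big)\longrightarrow\infty .$$
Therefore
$$\Gamma(\kappa\varepsilon,\varphi)\le\kappa O_u+(\kappa O_1-t_n)_++\kappa O_1\mathbf 1_{E_n^c}.$$
Take expectations, let $n\to\infty$, and then let $u\to0$.

- *The last term of (9) vanishes.* The vector $x=v^*-e(s)$ is bounded by $c$ and is zero off the risk set. So $(w^*(s),x)_n=(1/G(s|\cdot),x)_n$. By the triangle inequality and (11),
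$$\mathbb E\|x\|_{\mathcal F}\le n^{-1/2}\,\mathbb E\{Q(v^*)+Q(e(s))\}\longrightarrow0 .$$
For any $g$ in the span of $\mathcal F$, it follows that
$$\limsup_n\mathbb E|(w^*(s),x)_n|\le c\,P\big|g-1/G(s|\cdot)\big|.$$
By density, the right side can be made arbitrarily small.

- *Gronwall's argument.* By the Cauchy–Schwarz inequality, $|U|_n^2\le\Lambda^2\tau\int_0^s|e(u)|_n^2\,du$. So (9) and (10) give, for each $s$,
$$a_n(s)\le c\int_0^sa_n(u)\,du+o(1).$$
By the reverse Fatou lemma, the bounded function $a=\limsup_na_n$ satisfies $a(s)\le c\int_0^sa$. Hence $a=0$, and dominated convergence finishes the proof. ∎

**Proof of Lemma 3.5.**

- *A Gaussian comparison.* Let $(\mathsf X_\alpha)$ and $(\mathsf X'_\alpha)$ be centered Gaussian processes on a countable set. Let $\varrho$ be a pseudometric of diameter at most $u$, with finite entropy integral, such that
$$\mathbb E(\mathsf X_\alpha-\mathsf X_{\alpha'})^2\le\mathbb E(\mathsf X'_\alpha-\mathsf X'_{\alpha'})^2+\varrho(\alpha,\alpha')^2 .$$
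We claim that
$$\mathbb E\sup\mathsf X\le\mathbb E\sup\mathsf X'+c\int_0^u\sqrt{\log N(v,\varrho)}\,dv.\tag{12}$$

  For each $k\ge1$, partition the index set into at most $N(2^{-k-1}u,\varrho)$ cells of diameter at most $2^{-k}u$. Attach independent standard normal variables to all these cells, and let $\zeta_k(\alpha)$ be the variable of the level-$k$ cell containing $\alpha$. Put $\mathsf W_\alpha=\sum_k2^{1-k}u\,\zeta_k(\alpha)$.

  If $2^{-k}u<\varrho(\alpha,\alpha')\le2^{1-k}u$, the two points lie in different cells at level $k$. Hence $\mathbb E(\mathsf W_\alpha-\mathsf W_{\alpha'})^2\ge\varrho(\alpha,\alpha')^2$. The Sudakov–Fernique inequality, applied to $\mathsf X$ and $\mathsf X'+\mathsf W$ with $\mathsf W$ independent of $\mathsf X'$, gives (12).

- *Entropy of the links.* Put $d(g,\tilde g)=\sup_x|g(x)-\tilde g(x)|/(1+|x|)$, and let $0<v\le1$. On the region $2^j\le1+|x|<2^{j+1}$, the functions with $|g|\le1$ and $\operatorname{Lip}(g)\le1$ can be approximated within $v2^j$ by $e^{c/v}$ functions. When $2^j>1/v$, the zero function suffices. Hence
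$$\log N(v,d)\le cv^{-1}\log(e/v)\le cv^{-3/2}.$$

- *A local bound.* Let $\Pi$ be the projection on the first $J\ge0$ vectors of an orthonormal basis, and let $\Pi^\perp=I-\Pi$. For two elements of $\mathcal R$,
$$|g(\langle\theta,z\rangle)-\tilde g(\langle\tilde\theta,z\rangle)|\le(1+\|z\|)\big\{d(g,\tilde g)+\|\Pi(\theta-\tilde\theta)\|\big\}+|\langle\theta-\tilde\theta,\Pi^\perp z\rangle|.\tag{13}$$

  Condition on $\mathbf Z$ and put $\sigma_n^2=P_n(1+\|z\|)^2$. Index the differences $f_\alpha\in\mathcal R-\mathcal R$ with $|f_\alpha|_n\le u$ by $\alpha=(g_1,\theta_1,g_2,\theta_2)$. Let $d_J$ be the sum, over the two components, of the expression in braces in (13). Its entropy at radius $v$ is at most $c_Jv^{-3/2}$.

  With independent standard normal multipliers $\zeta_i,\zeta_i',\zeta_i''$, put
$$\mathsf X_\alpha=\frac1{\sqrt n}\sum_i\zeta_if_\alpha(Z_i),\qquad \mathsf X'_\alpha=\sqrt{\frac3n}\sum_i\big(\zeta_i'\langle\theta_1,\Pi^\perp Z_i\rangle+\zeta_i''\langle\theta_2,\Pi^\perp Z_i\rangle\big).$$
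By (13), the bound (12) applies with $\varrho=\sqrt3\min(\sigma_nd_J,2u)$. The class is symmetric, and Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. Therefore
$$\mathbb E_\varepsilon\sup_{f\in\mathcal R-\mathcal R,\ |f|_n\le u}\sqrt n\,|(\varepsilon,f)_n|\le c\big(P_n\|\Pi^\perp z\|^2\big)^{1/2}+c_J\,\sigma_n^{3/4}u^{1/4}.\tag{14}$$
The constants in this proof do not depend on the model, and $c_J$ depends only on $J$.

- *Conclusion.* Since $0\in\mathcal R$, taking $J=0$ and $u=2$ in (14) gives $R_n(\mathcal R)\le c_0n^{-1/2}$.

  By symmetrization and contraction, $\sup_{f\in\mathcal R-\mathcal R}|(P_n-P)f^2|\to0$ in mean. So, with probability tending to one, the supremum in (14) covers every $f$ with $Pf^2\le u^2/2$. Choose $J$ so that $\mathbb E\|\Pi^\perp Z\|^2$ is small, and then choose $u$ small. By symmetrization, this proves asymptotic equicontinuity of the empirical process. Inequality (13) also shows that $\mathcal R$ is totally bounded in $L^2(P)$. Thus $\mathcal R$ is Donsker.

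  Finally, the span of $\mathcal R$ contains $\cos\langle\theta,\cdot\rangle$ and $\sin\langle\theta,\cdot\rangle$ for every $\theta\in\mathcal H$. If a bounded function $g$ is orthogonal to all of them, the signed measure $g\,dP$ has zero Fourier transform and so vanishes. The span is therefore dense in $L^1(P)$. ∎

**Proof of Lemma 4.5.** Let $Z=d^{-1/2}\zeta$, where $\zeta$ is standard normal in a $d$-dimensional subspace of $\mathcal H$. Then $\mathbb E\|Z\|^2=1$. Let $\theta$ range over $\{\pm d^{-1/2}\}^d$, and put $U_\theta=\langle\theta,\zeta\rangle$.

The function $\phi(u)=(\cos u-e^{-1/2})/2$ satisfies $|\phi|\le1$ and $\mathbb E\phi(U_\theta)=0$. With $\rho=\langle\theta,\theta'\rangle$,
$$\mathbb E\,\phi(U_\theta)\phi(U_{\theta'})=\frac{\cosh\rho-1}{4e}\in[0,\rho^2].\tag{15}$$

- *The laws.* Put $\kappa=(1-\gamma)/2$, $\pi_0=1-\kappa$ and $p_0=\min(1/4,\Lambda\tau/8)$. For $0<a\le\gamma p_0$, define
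$$\pi=\pi_0+\kappa\,\phi(U_\theta)\in[\gamma,1],\qquad p=p_0+a\,\phi(U_\theta)/\pi\in[0,2p_0].$$
Under $\mathbb P_\theta$, and given $Z$, the variables $X$ and $C$ are independent with the following laws. The time $C$ equals $2\tau$ with probability $\pi$, and $\tau/2$ otherwise. The lifetime $X$ is uniform on $(\tau/2,\tau]$ with probability $p$, and otherwise equals $\tau$ plus a standard exponential variable. The law $\mathbb P_0$ is defined in the same way with the constants $\pi_0$ and $p_0$.

  The hazard is $0$ up to $\tau/2$. On $(\tau/2,\tau]$ it equals
$$\frac{2p/\tau}{1-p(2s/\tau-1)}\le\Lambda .$$
Since $U_\theta=\sqrt d\,\langle\theta,Z\rangle$, it changes by at most $ca\min(1,\sqrt d\,|u-v|)\le cad^{b/2}|u-v|^b$ between index values $u$ and $v$. Thus all these laws belong to $\mathcal P_b$ when $a=c'd^{-b/2}$ with $c'$ small.

- *Separation.* We have $S(\tau)=1-\mathbb Ep$. Because $\phi(U_\theta)$ is centered,
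$$p_0-\mathbb Ep=a\kappa\,\mathbb E\frac{\phi(U_\theta)^2}{\pi_0\pi}\ge a\kappa\,\frac{\cosh1-1}{4e}.$$
The left side does not depend on $\theta$.

- *Divergence.* An observation is censored at $\tau/2$, fails in $(\tau/2,\tau]$, or is followed beyond $\tau$. These three categories have conditional probabilities $1-\pi$, $\pi p$ and $\pi(1-p)$. Within each category, the law of $(T,\Delta)$ is the same under all hypotheses.

  Since $\pi p=\pi_0p_0+(p_0\kappa+a)\phi(U_\theta)$, the likelihood ratio of one observation is $1+v\,\phi(U_\theta)$, where $v$ takes the respective values
$$-1,\qquad\frac{p_0\kappa+a}{\pi_0p_0},\qquad\frac{(1-p_0)\kappa-a}{\pi_0(1-p_0)}.$$
Under $\mathbb P_0$, the variable $v$ is centered and independent of $Z$, and $\mathbb Ev^2\le c_*$ for a constant $c_*$ free of $n$ and $d$.

  For independent uniform $\theta$ and $\theta'$, the overlap $\rho$ is an average of $d$ independent signs. By (15) and the sub-Gaussian bound for $\rho$,
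$$1+\chi^2\le\mathbb E\,e^{c_*n\rho^2}\le(1-2c_*n/d)^{-1/2}.$$
Taking $d=\lceil4c_*n\rceil$ gives $1+\chi^2\le\sqrt2$ and $a\ge cn^{-b/2}$. ∎

**Proof of Lemma 4.7.** Let $z_1,\dots,z_m$ be $a$-shattered with levels $r_j$, where $m=\lceil4n^{1+1/k}\rceil$. Necessarily $r_j\in[a,\Lambda-a]$. Let $Z$ be uniform on these points.

Restricted to these points, the convex hull of the $2^m$ shattering functions contains the cube $\prod_j[r_j-a,r_j+a]$. Indeed, its support function dominates that of the cube. Choosing the convex coefficients measurably in time, we see that any measurable hazards staying within $a$ of the $r_j$ are allowed in $\mathcal P(\mathcal L)$.

- *The laws.* Put $c_*=e^{-\Lambda\tau}/(2+2\Lambda\tau)$. For $t_j\in[-1,1]$ and $\pi_j\in[\gamma,1]$, set
$$S(s|z_j)=e^{-r_js}-c_*a\,t_j\,(s-\tau/2)_+,\qquad s\le\tau .$$
Given $X>\tau$, let $X-\tau$ be standard exponential. Then $S(s|z_j)\ge e^{-\Lambda\tau}/2$, and the hazard differs from $r_j$ by at most $c_*a(1+\Lambda\tau)/S(s|z_j)\le a$.

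  Independently of $X$ given $Z=z_j$, let $C=2\tau$ with probability $\pi_j$, and $C=\tau/2$ otherwise. The law of $(T,\Delta)$ at $z_j$ is then an affine function of $(\pi_j,y_j)$, where $y_j=\pi_jt_j$.

- *Two priors.* Independently for each $j$, draw $l$ from the binomial law with parameters $(k,1/2)$, and put
$$\pi_j=\gamma+(1-\gamma)l/k,\qquad y_j=\pm(-1)^l\gamma .$$
The sign $\pm$ labels the two priors.

  Consider a monomial $\pi_j^iy_j^{i'}$ with $i+i'\le k$. If $i'$ is even, its mean is the same under both priors. If $i'$ is odd, then $i<k$, and its mean is zero because the $k$th finite difference of a polynomial of degree less than $k$ vanishes.

  Hence the two mixture laws of the data agree on the event that no $z_j$ is sampled more than $k$ times. The complementary event has probability at most $n^{k+1}/m^k\le1/4$.

- *Separation.* Under the two priors, $\mathbb Et_j=\pm\mu_k$, where
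$$\mu_k=\gamma2^{-k}\sum_{l=0}^k\binom kl\frac{(-1)^l}{\gamma+(1-\gamma)l/k}=\gamma2^{-k}\int_0^1x^{\gamma-1}\big(1-x^{(1-\gamma)/k}\big)^kdx>0 .$$
Moreover,
$$S(\tau)=\frac1m\sum_je^{-r_j\tau}-\frac{c_*a\tau}2\cdot\frac1m\sum_jt_j .$$
For $n\ge n_k$, Chebyshev's inequality shows that $m^{-1}\sum_jt_j$ is within $\mu_k/2$ of its mean with probability at least $7/8$. On these events, $S(\tau)$ lies on opposite sides of $m^{-1}\sum_je^{-r_j\tau}$ under the two priors, at distance at least $c_*a\tau\mu_k/4$.

  The total variation distance between the two mixtures is at most $1/4$. So every estimator has an error of at least $c_*a\tau\mu_k/4$, with probability at least $1/4$, under one of them. This proves the first assertion.

For the second assertion, take $m=1$ and $\pi_1=1$, and compare $t_1=0$ with $t_1=c'n^{-1/2}$. Since $r_1\ge a$, the $\chi^2$ divergence for one observation is $\mathcal O(t_1^2)$. The two values of $S(\tau)$ differ by $c_*a\tau t_1/2$. Le Cam's two-point argument with $c'$ small completes the proof. ∎
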